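# How Long Must the Relays Wait? The Delay of Two-Way Decode-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decode-forward schemes for the two-way multiple-relay channel reconcile two opposing flows by making relays wait, in an order fixed by a ranking of the $M$ nodes. We ask how much of this waiting is necessary. For every valid ranking we construct a finite-field fading channel on which the delay of the ranking scheme is within a factor of two of optimal, at rates close enough to capacity and over a large enough field. The converse covers every code in which the relays eventually decode both messages, and it holds for any number of channel uses per block. For the alternating ranking, the optimal delay is a Fibonacci number of blocks. On that channel, with a field of size at least $3^{1/\epsilon}$, a gap $\epsilon$ to capacity costs $2^{\Theta(\min\{M,1/\epsilon\})}$ blocks. A second family shows that, for every $h$, some fixed gap and fixed field force a delay of $\Omega(M^h)$.

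## I. Introduction

In the two-way multiple-relay channel (TWMRC), nodes $1$ and $M$ exchange messages with the help of relays $2,\ldots,M-1$. The model combines the two-way channel [1] with the relay channel [2]. When traffic flows in only one direction, decode-forward is fast: sliding-window decoding delivers each message in $M-1$ blocks [3].

Backward decoding handles several sources, at the price of long delays [4]. Offset encoding removed these delays in the multiple-access relay channel [5], and was carried over to two-way traffic with two relays in [6]. The closest earlier work is that of Ponniah and Xie [7], who treat any number of relays by ranking the nodes. A relay waits until it can cancel the lower-ranked nodes, and a recursion specifies the wait. Flow decomposition [8] extends such schemes to general routes. It is motivated in part by their short delays, but leaves the encoding delays as free parameters. Delay in one-way deterministic networks is discussed in [9]. We know of no earlier lower bound on the delay of two-way decode-forward beyond the number of hops.

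The recursion of [7] can grow exponentially with $M$, because each wait includes earlier waits in the opposite direction. This might be an artifact of the scheme. A relay could instead split messages, vary its schedule, or pass on a signal that it has not yet decoded. We therefore allow all of these operations.

A *code* has $N$ blocks of $T$ channel uses. In each block $b\le n$, source $s\in\{1,M\}$ obtains an independent uniform message $w_s(b)$ of rate $R_s$. The input $X_i(b)$ of node $i$ is an arbitrary function of its outputs $Y_i$ in earlier blocks and, for a source, its messages so far. There are two decoding requirements.

- The opposite source estimates $w_s(b)$ at the end of block $\min\{b+D_s-1,N\}$.
- Every relay estimates all the messages at the end of block $N$.

The rates $(R_1,R_M)$ are *achievable with delays* $(D_1,D_M)$ if, for every $\eta>0$, some code has $N\ge1/\eta$, $n\ge(1-\eta)N$, and error probability at most $\eta$ for each estimate.

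The second requirement is all that we keep of decode-forward. A relay need not decode before it transmits. The choice $T=1$ admits every causal relaying rule, and $T$ may also be arbitrarily large, so our bounds are not finite-blocklength effects.

The main contribution is a converse that obeys essentially the same recursion as the ranking scheme. On suitable channels over large fields, no code of the above kind avoids the exponential wait near capacity. We also determine how quickly the wait shrinks on one such channel as the rate is lowered.

Section II defines the channels and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Ranking and Delay

A ranking $\bar r$ of the nodes is *valid* if it has a single local minimum along $1,\ldots,M$ [7]. Equivalently, the $k$ lowest-ranked nodes form an interval $I_k$ for every $k$. Each of the $M-2$ steps from $I_2$ to $I_M$ is a left or a right *extension*. Associate with these the maps

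$$
\text{right: }(x,y)\mapsto(x+1,\;x+y),\qquad \text{left: }(x,y)\mapsto(x+y,\;y+1). \tag{1}
$$

Let $(d_1^{(k)},d_M^{(k)})$ be the result of applying the last $k$ extensions, in order, to $(1,1)$. Put $d_s:=d_s^{(M-2)}$.

In [7], the hop delays along the two paths add up according to (1) with $x+y+1$ in place of $x+y$. (We read that recursion as in its worked example, summing over the nodes ranked below the transmitter.) By induction, the resulting end-to-end delays lie between $d_s$ and $2d_s-1$.

**Example 1.** Call $\bar r$ *alternating* if left and right extensions alternate. With $F_1=F_2=1$ the first Fibonacci numbers, induction gives

$$\{d_1^{(k)},d_M^{(k)}\}=\{F_{k+2},\,F_{k+3}-1\}.$$

The same induction shows that no ranking gives a larger maximum. For $M=30$, the smaller of $d_1,d_M$ is $832{,}040$.

Our channels carry symbols of $\mathbb F_q$, and logarithms are to base $q$. A relay $j$ receives a symbol $B$ *masked by* a symbol $A$ if it observes $(G_j,\,B+G_jA)$. The coefficient $G_j$ is uniform on $\mathbb F_q\setminus\{0\}$ and independent across relays and channel uses. This is finite-field fading as in [10], except that only the receiving relay sees the coefficient.

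**The line channel $\mathsf L(\bar r,q)$.** Each node $i<M$ sends a symbol $U_i$ to node $i+1$, and each node $i>1$ sends a symbol $V_i$ to node $i-1$. All are received noiselessly, with one exception for each extension of $I_k=[i,j]$, $2\le k<M$.

- For a right extension, node $j$ receives $V_{j+1}$ masked by $U_i$.
- For a left extension, node $i$ receives $U_{i-1}$ masked by $V_j$.

Thus every relay has exactly one masked link. With uniform inputs, the region of [7] for the ranking $\bar r$ is $R_1,R_M<1$. Its closure is the capacity region, since each source receives one symbol per use.

**Example 2.** Let $\bar r=(4,2,1,3)$. Node 3 receives $V_4+G_3U_2$ and node 2 receives $U_1+G_2V_4$. The recursion runs $(1,1)\to(2,2)\to(4,3)$. The corresponding delays in [7] are $(6,4)$.

**The hub channel $\mathsf H(h,p,q)$.** Let $K=hp+1$ and $M=2K+1$. Relabel the nodes $-K,\ldots,K$, keeping the subscripts $1,M$ for the rates and delays of the two sources.

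Each node $j\ne0$ sends a symbol $V_j$ to its neighbor toward node $0$, the hub. The hub receives $V_{\pm1}$ noiselessly, and sends a symbol $Z$ that every other node receives noiselessly. The remaining relays form $h$ groups on each side. Put $a_g=gp+1$. For $0\le g<h$ and $a_g\le j<a_{g+1}$:

- relay $j$ receives $V_{j+1}$ masked by $V_{-a_g}$;
- relay $-j$ receives $V_{-j-1}$ masked by $V_{a_g}$.

## III. Main Results

Throughout, $M\ge3$ and $0<R_1,R_M\le1$. Define

$$
\epsilon:=2-R_1-R_M,\qquad \delta:=5\epsilon+\log_q3 .
$$

**Theorem 1.** *Let $\bar r$ be any valid ranking. On $\mathsf L(\bar r,q)$:*

*(a) The rates $(1,1)$ are achievable with delays $(d_1,d_M)$.*

*(b) If $(R_1,R_M)$ is achievable with delays $(D_1,D_M)$, then for $s\in\{1,M\}$ and $0\le k\le M-2$,*

$$
D_s\ \ge\ \Big(1-\frac{k\delta}{R_s}\Big)\,d_s^{(k)} .
$$

Hence the optimal delays are $(1-o(1))d_s$ whenever $M\epsilon\to0$ and $M/\log_2q\to0$. At rates $(1,1)$ they are exactly $(d_1,d_M)$ once $\log_3q>M\max_s d_s$.

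**Theorem 2.** *Let $\bar r$ be alternating, $0<\epsilon\le1/2$ and $q\ge3^{1/\epsilon}$. Let $D^*$ be the least common delay with which $R_1=R_M=1-\epsilon/2$ is achievable on $\mathsf L(\bar r,q)$. Then*

$$
\tfrac12F_{\min\{M,\ \lfloor 1/(16\epsilon)\rfloor+2\}}\ \le\ D^*\ \le\ F_{\min\{M,\ 2\lceil2/\epsilon\rceil\}+1}.
$$

In this regime the gap to capacity closes only like $1/\log D^*$, until the delay is exponential in $M$. At a fixed gap, however, the delay on this channel stays bounded as $M$ grows. The hub channel behaves differently.

**Theorem 3.** *Let $h,p\ge1$. On $\mathsf H(h,p,q)$ the rates $(1,1)$ are achievable with both delays equal to $2(p+1)^h$. If $(R_1,R_M)$ is achievable with delays $(D_1,D_M)$, then*

$$
D_s\ \ge\ \Big(1-\frac{2^{h+1}\delta}{R_s}\Big)\,2(p+1)^h .
$$

*In particular, if $\epsilon\le2^{-h-5}$ and $\log_3q\ge2^{h+5}$, then $D_s\ge(p+1)^h$. For fixed $h$ this is $\Omega(M^h)$.*

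## IV. Proof of Theorem 1

For a signal $P$, write $P^b=(P(1),\ldots,P(b))$. Let $W$ denote all the messages and $G$ all the fading coefficients, at all times. Let $G_{-j}$ omit those of relay $j$.

The outputs of the nodes strictly inside $I_k=[i,j]$ involve only their own inputs, $U_i$, $V_j$ and $G$. Therefore, under any code,

$$
\begin{aligned}
U_{j-1}^b&\text{ is a function of }(U_i^b,V_j^{b-1},G),\\
V_{i+1}^b&\text{ is a function of }(V_j^b,U_i^{b-1},G).
\end{aligned}\tag{2}
$$

Nodes $j$ and $i$, respectively, receive these two signals unmasked.

### A. Encoding and Decoding

Say that $I_k=[i,j]$ *has delays* $(x,y)$ if its interior can be operated so that, whatever the end nodes send:

- node $j$ knows $U_i(b)$ by the end of block $b+x-1$;
- node $i$ knows $V_j(b)$ by the end of block $b+y-1$;
- the interior nodes know both within a bounded number of blocks.

The interval $I_2$ has delays $(1,1)$. In a right extension, relay $j$ learns $U_i(b)$ by the end of block $b+x-1$, and then removes the mask from $V_{j+1}(b)$. In block $b+x$ it sends the first symbol to the right and the second to the left. Thus $I_{k+1}$ has delays $(x+1,x+y)$. Left extensions are symmetric.

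The sources send their messages uncoded, followed by a bounded number of zero blocks. This proves (a).

### B. The Entropy of a Masked Signal

The first lemma says that a random combination of two signals has about as much entropy as either one, unless the conditioning reveals the coefficients. Its proof combines the collision count behind the leftover hash lemma [11] with a change of measure.

**Lemma 1.** *Let $A,B\in\mathbb F_q^L$, $\Gamma\in(\mathbb F_q\setminus\{0\})^L$ and a finite random variable $J$ have any joint law in which $\Gamma$ is uniform. Let $S=B+\Gamma A$, coordinatewise. Then*

$$
\max\{H(A|J),H(B|J)\}\le H(S|\Gamma,J)+2I(\Gamma;A,B,J)+L\log3 .
$$

*Proof.* Write $\iota=I(\Gamma;A,B,J)$, and let $p_z$ be the law of $(A,B)$ given $J=z$. We use $p_z$ for its marginals too. Let $\pi_z(\cdot|\gamma)$ be the law of $B'+\gamma A'$ when $(A',B')\sim p_z$. Data processing for relative entropy gives

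$$
E[-\log\pi_J(S|\Gamma)]-H(S|\Gamma,J)\le I(\Gamma;A,B|J)\le\iota. \tag{3}
$$

Let $E'$ denote expectation when $\Gamma$ is made independent of $(A,B,J)$. Suppose $(a',b')$ agrees with $(a,b)$ exactly on a set $Q$ of coordinates. At each other coordinate, at most one coefficient makes the two combinations equal. Hence

$$
E'[\pi_J(S|\Gamma)\mid A,B,J]\le\sum_{Q}p_J(A_Q)\,(q-1)^{-(L-|Q|)} .
$$

Since $E[p_J(A_Q)/p_J(A)]\le q^{L-|Q|}$, it follows that

$$E'\big[\pi_J(S|\Gamma)/p_J(A)\big]\le\Big(1+\frac q{q-1}\Big)^L\le3^L.$$

The Donsker–Varadhan inequality $E\log f\le\iota+\log E'f$ now gives

$$
H(A|J)-E[-\log\pi_J(S|\Gamma)]\le\iota+L\log3 .
$$

Adding (3) proves the bound for $A$. For $B$, use $p_J(B_Q)$ and $p_J(B)$ instead. ∎

### C. Information Flow in a Window

This subsection and the next apply to both channels. Fix a sequence of codes with $\eta\to0$. From now on divide all entropies by $T$, so that one block of one symbol has entropy at most $1$.

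For signals $P,C,E$ and $t\le u$, define

$$
\Phi_{t,u}(P\|C;E):=\sum_{b=t+1}^{u}H\big(P(b)\mid P^{b-1},C^{b-1},E^t,G\big).
$$

This is a causally conditioned entropy [12]. It measures the information that enters through $E$ after block $t$ and leaves through $P$ by block $u$, given the opposing input $C$.

In every use below, $\mathcal F=(C^t,E^t,G)$ determines $P^t$. For $u>t$, the chain rule then gives

$$
\Phi_{t,u}(P\|C;E)=H(P^u,C^{u-1}|\mathcal F)-\sum_{b=t+1}^{u-1}H\big(C(b)\mid C^{b-1},P^b,\mathcal F\big). \tag{4}
$$

Average over windows of length $\ell$ by setting

$$
\bar\Phi_\ell:=\limsup_{\eta\to0}\frac1N\sum_{t=0}^{N-\ell}\Phi_{t,t+\ell}.
$$

**Lemma 2 (series).** *Suppose that, for every $b$, $O^b$ is a function of $(B^b,C^{b-1},G)$ and $Q^b$ is a function of $(O^b,C^{b-1},G)$. Then*

$$
\bar\Phi_{\ell+\ell'}(Q\|C;B)\le\bar\Phi_\ell(O\|C;B)+\bar\Phi_{\ell'}(Q\|C;O).
$$

*Proof.* Put $m=t+\ell$ and $u=m+\ell'$. Define $P(b)=O(b)$ for $b\le m$ and $P(b)=Q(b)$ for $b>m$. Then $(P^b,C^{b-1},G)$ determines $Q^b$.

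In (4), replacing $Q$ by $P$ cannot lower the first term or raise the subtracted terms. So $\Phi_{t,u}(Q\|C;B)\le\Phi_{t,u}(P\|C;B)$. In the latter sum, the terms with $b\le m$ add up to $\Phi_{t,m}(O\|C;B)$. The others add up to at most $\Phi_{m,u}(Q\|C;O)$. Average over $t$. ∎

In the next lemma, the subscripts $1$ and $M$ denote the two sources in either channel.

**Lemma 3 (deadline).** *If $\bar\Phi_{d-1}(Y_M\|X_M;X_1)\le\theta d$, then $D_1\ge(1-\theta/R_1)d$. The same holds with the sources exchanged.*

*Proof.* We may assume $D_1<d$. Let $u=t+d-1\le n$, and let $\mathcal Q$ consist of $G$, all the messages of source $M$, and $w_1(1),\ldots,w_1(t)$.

The variable $\mathcal Q$ determines every signal through block $t$, and $(\mathcal Q,Y_M^{b-1})$ determines $X_M^b$. Hence $\Phi_{t,u}(Y_M\|X_M;X_1)\ge H(Y_M^u|\mathcal Q)$.

By block $u$, node $M$ has estimated $d-D_1$ messages that are independent of $\mathcal Q$. Fano's inequality bounds the last entropy below by $(d-D_1)R_1-o(1)$. Averaging over $t$ gives $(d-D_1)R_1\le\theta d$. ∎

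### D. The Flow Through a Masked Relay

Consider a relay $j$ that receives $S=B+G_jA$, the coefficient $G_j$, and an unmasked symbol $Z$. In both channels, $Z^b$ is a function of $(A^b,B^{b-1},G)$. Consequently, $(A^b,B^b,G)$ determines $Y_j^b$ and $X_j^{b+1}$.

The key step is that the relay cannot pass on information about either $A$ or $B$ much sooner than new information reaches it through $Z$.

**Lemma 4.** *Let $P$ and $O$ be components of $X_j$, possibly the same one. For every $\ell\ge0$,*

$$
\max\{\bar\Phi_{\ell+1}(P\|A;B),\ \bar\Phi_{\ell+1}(P\|B;A)\}\le\bar\Phi_\ell(Z\|O;A)+\delta\ell .
$$

*Proof.* Define two nonnegative quantities:

$$
\begin{aligned}
\sigma(b)&=2-H\big(A(b),B(b)\mid A^{b-1},B^{b-1},G\big),\\
\nu(b)&=H\big(X_j(b+1)\mid X_j^b,W,G_{-j}\big).
\end{aligned}
$$

The first measures unused capacity. The second measures how much of its own fading the relay transmits.

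*Step 1: both are small on average.* Relay $j$ eventually decodes from a function of $(A^N,B^N,G)$. By Fano's inequality,

$$
\sum_b\sigma(b)=2N-H(A^N,B^N|G)\le\epsilon N+o(N). \tag{5}
$$

For every node $i\ne j$ we also have

$$
H(Y_i^N|W,G_{-j})=H(Y_i^N|G_{-j})-I(W;Y_i^N|G_{-j})\le\epsilon N+o(N).
$$

Indeed, apart from fading, a relay receives two symbols per use and decodes at total rate $2-\epsilon$. A source receives one symbol per use and decodes at rate at least $1-\epsilon$.

Given $(W,G_{-j},X_j^{b-1})$, the inputs of all other nodes in block $b$ are known. Each component of $X_j(b)$ reaches a neighbor either unmasked or masked by one of those inputs. By induction on $b$, the outputs of at most two neighbors, together with $(W,G_{-j})$, determine $X_j^N$. Therefore

$$
\sum_{b<N}\nu(b)\le H(X_j^N|W,G_{-j})\le2\epsilon N+o(N). \tag{6}
$$

*Step 2: one window.* Fix $m=t+\ell<N$. The sums in this step run over $t<b\le m$. Let $\Gamma$ be the fading of relay $j$ in these blocks, and let $G'$ be the rest of $G$. Put

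$$
\mathcal F=(A^t,B^t,G),\qquad\Lambda=(Z^m,X_j^{m+1}),\qquad J=(\Lambda,A^t,B^t,G').
$$

The triple $(A^m,B^m,J)$ is a function of $(W,G',X_j^{m+1})$. The pair $(W,G')$ is independent of $\Gamma$ and determines $X_j^{t+1}$. Thus

$$
I(\Gamma;A^m,B^m,J)\le H(X_j^{m+1}|W,G')\le\sum\nu(b).
$$

Let $C$ be either $A$ or $B$, and let $E$ be the other. Apply Lemma 1 to the window. Since $(J,\Gamma)$ is the same information as $(\Lambda,\mathcal F)$,

$$
H(C^m|\Lambda,\mathcal F)\le H(C^m|J)\le H(S^m|\Lambda,\mathcal F)+\sum\big(2\nu(b)+\log3\big).
$$

Add $H(\Lambda|\mathcal F)$ to both sides. As $\Lambda$ is a function of $(S^m,Z^m,G)$, we get

$$
H(C^m,\Lambda|\mathcal F)\le H(S^m,Z^m|\mathcal F)+\sum\big(2\nu(b)+\log3\big). \tag{7}
$$

Each $S(b)$ has entropy at most $1$, and $(S^{b-1},Z^{b-1},G)$ determines $O^{b-1}$. The chain rule therefore gives

$$
H(S^m,Z^m|\mathcal F)\le\ell+\Phi_{t,m}(Z\|O;A). \tag{8}
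$$

Since $P^b$ is a function of $(A^{b-1},B^{b-1},G)$,

$$
H\big(C(b)\mid C^{b-1},P^b,\mathcal F\big)\ge H\big(C(b)\mid A^{b-1},B^{b-1},G\big)\ge1-\sigma(b). \tag{9}
$$

Now use (4) with $u=m+1$, noting that $P^{m+1}$ is part of $\Lambda$. Inequalities (7)–(9) yield

$$
\Phi_{t,m+1}(P\|C;E)\le\Phi_{t,m}(Z\|O;A)+\sum\big(\sigma(b)+2\nu(b)+\log3\big).
$$

*Step 3: averaging.* Each block lies in at most $\ell$ windows. By (5) and (6), the last sum averages to at most $(\epsilon+4\epsilon+\log3)\ell=\delta\ell$. ∎

### E. Induction over the Ranks

For an interval $[i,j]$ of the ranking, define the rightward and leftward flows

$$
\alpha(\ell)=\bar\Phi_\ell(U_{j-1}\|V_j;U_i),\qquad\beta(\ell)=\bar\Phi_\ell(V_{i+1}\|U_i;V_j).
$$

Let $\alpha',\beta'$ be the flows after a right extension. Apply Lemma 4 to relay $j$, with $A=U_i$, $B=V_{j+1}$, $Z=U_{j-1}$ and $O=V_j$. The choice $P=U_j$ gives

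$$
\alpha'(\ell+1)\le\alpha(\ell)+\delta\ell. \tag{10}
$$

The choice $P=V_j$ gives $\bar\Phi_{\ell+1}(V_j\|U_i;V_{j+1})\le\alpha(\ell)+\delta\ell$. By (2), Lemma 2 applies with $C=U_i$ and $Q=V_{i+1}$, so

$$
\beta'(\ell+1+\ell')\le\alpha(\ell)+\beta(\ell')+\delta\ell. \tag{11}
$$

Suppose that $\alpha(x-1)\le c\delta x$ and $\beta(y-1)\le c\delta y$. Taking $\ell=x-1$ and $\ell'=y-1$ in (10) and (11) gives

$$
\alpha'(x)\le(c+1)\delta(x+1),\qquad\beta'(x+y-1)\le(c+1)\delta(x+y).
$$

This is the same hypothesis, with $(x,y)$ updated by (1) and $c$ increased by one. Left extensions are symmetric.

Start at $I_{M-k}$ with $x=y=1$ and $c=0$. The hypothesis holds there because the windows are empty. After $k$ extensions the interval is $[1,M]$, and its two flows are those of Lemma 3. That lemma, with $d=d_s^{(k)}$ and $\theta=k\delta$, proves (b). ∎

## V. Proof of Theorem 2

### A. The Lower Bound

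Here $\delta\le6\epsilon$ and $R_s\ge3/4$. Take $k=\min\{M-2,\lfloor1/(16\epsilon)\rfloor\}$, so that $k\delta/R_s\le1/2$. Theorem 1(b) and Example 1 give $D^*\ge F_{k+2}/2$.

### B. The Upper Bound

Theorem 1(a) gives $D^*\le F_{M+1}$. It remains to achieve rate $h/(h+1)$ in both directions with delay $F_{2h+3}$, since we may then take $h=\lceil2/\epsilon\rceil-1$. We interrupt the recursion periodically, at different places for different parts of the message, as in Baker's shifting technique [13].

Let $T=h+1$. A message consists of $h$ symbols, and the $c$th symbols form *lane* $c$. Lane $c$ occupies use $c$ of every block, with one exception.

Number the right extensions consecutively, and call an extension *special for lane $c$* if its number is $c$ modulo $h$. The node added by this extension sends its leftward symbol of lane $c$ in use $h+1$, and sends zero leftward in use $c$. All other symbols in use $h+1$ are zero.

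Follow the delays $(x,y)$ of one lane, as in Section IV-A.

- At a special extension of $[i,j]$, relay $j$ receives $G_jU_i$ in use $c$ and $V_{j+1}$ in use $h+1$. It knows both symbols at once, so the delays become $(2,y+1)$.
- At the left extension that follows, relay $i$ receives $U_{i-1}$ in use $c$ and $G_iV_{j+1}$ in use $h+1$. The delays become $(3,2)$.
- At every other extension the relay acts as before, and (1) applies.

The interior nodes continue to forward both symbols, so all relays decode.

At most $2h-1$ extensions precede the first special one. Each reset to $(3,2)$ is followed by at most $2h-2$ extensions before the next special one. The maps (1) are monotone, and $(3,2)\le(4,3)$, which is their value after a right and a left extension from $(1,1)$.

By Example 1, the delays therefore stay at most $F_{2h+3}-1$, except at a special extension, which adds at most one. ∎

## VI. Proof of Theorem 3

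Put $\lambda_g=2(p+1)^g$.

### A. Encoding and Decoding

The messages travel inward uncoded, on the same schedule on both sides. The hub broadcasts the sum of the two blocks that it has just received. We arrange that the symbols $V_{\pm a_g}(b)$ are broadcast as a sum in block $b+\lambda_g-1$. This holds for $g=0$.

Suppose it holds for $g$. A relay in group $g$ has already forwarded one of the two summands. It therefore learns the other, which is its mask in block $b$, by the end of block $b+\lambda_g-1$. It forwards the unmasked symbol in block $b+\lambda_g$.

The $p$ relays of the group add $p\lambda_g$ blocks, which gives the claim for $g+1$. Every node recovers both messages, and the delay between the sources is $\lambda_h$.

### B. The Lower Bound

Define

$$
\gamma_g(t,u)=H(Z^u\mid V_{a_g}^t,V_{-a_g}^t,G),
$$

and let $\bar\gamma_g$ be its average over windows of length $\lambda_g-1$, formed as for $\bar\Phi$. Then $\bar\gamma_0=0$, since $V_{\pm1}^t$ determine $Z^{t+1}$.

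Fix $g<h$ and write $a=a_g$, $\lambda=\lambda_g$. The signals $V_{\pm(a+p)}^t$ and $G$ determine $V_{\pm a}^t$. For $m=t+p\lambda$ and $u=m+\lambda-1$, the chain rule gives

$$
\begin{aligned}
\gamma_{g+1}(t,u)&\le H\big(V_a^m,V_{-a}^m\mid V_{a+p}^t,V_{-a-p}^t,G\big)+\gamma_g(m,u)\\
&\le\Phi_{t,m}(V_a\|V_{-a};V_{a+p})+\Phi_{t,m}(V_{-a}\|V_a;V_{-a-p})+\gamma_g(m,u).
\end{aligned}\tag{12}
$$

For $a\le j\le a+p$, the inputs of the nodes strictly between $-a$ and $j$ through block $b$ are functions of $(V_j^{b-1},V_{-a}^{b-1},G)$. We may therefore apply Lemma 2 repeatedly, and then Lemma 4 at each relay:

$$
\begin{aligned}
\bar\Phi_{p\lambda}(V_a\|V_{-a};V_{a+p})&\le\sum_{j=a}^{a+p-1}\bar\Phi_\lambda(V_j\|V_{-a};V_{j+1})\\
&\le\sum_{j=a}^{a+p-1}\big[\bar\Phi_{\lambda-1}(Z\|V_j;V_{-a})+\delta\lambda\big]\ \le\ p(\bar\gamma_g+\delta\lambda).
\end{aligned}
$$

The last step holds because $(V_j^t,V_{-a}^t,G)$ determines $V_a^t$. The left side of the channel obeys the same bound, so (12) yields

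$$
\bar\gamma_{g+1}\le(2p+1)\bar\gamma_g+2p\delta\lambda_g .
$$

By induction, $\bar\gamma_g\le(2^{g+1}-2)\delta\lambda_g$.

Both sources receive only $Z$, so $\bar\gamma_h$ bounds the flows in Lemma 3. That lemma, with $d=\lambda_h$ and $\theta=2^{h+1}\delta$, gives the stated bound. Under the final hypotheses of the theorem, $\delta\le6\cdot2^{-h-5}$ and $R_s\ge3/4$, so $2^{h+1}\delta/R_s\le1/2$. ∎

## VII. Concluding Remarks

On suitable channels over large fields, the waits prescribed by a ranking are necessary near capacity, up to a factor of two. Two-way decode-forward can thus require exponential delay, whereas one-way decode-forward needs only $M-1$ blocks.

These are worst-case results, and the fading matters. If every coefficient in the line channel is replaced by $1$, each relay can forward its masked symbol at once, leaving the sender of the mask to subtract it. Rates $(1,1)$ are then achievable with delay $M-1$. The converse also uses the requirement that the relays eventually decode, in (5) and (6). We make no claim about codes that drop it.

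We have not shown that a *fixed* gap can force exponential delay. It remains open whether, on every channel, each fixed fraction below one of the region in [7] can be reached with delay polynomial in $M$. By Theorem 3, the degree of such a polynomial would have to grow as the fraction approaches one.
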